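\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\trace}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{Z}_+}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hQ}{\widehat Q}

\begin{document}

\title{A short proof of a recurrence criterion for linearizable switching diffusions with memory and countably many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
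\maketitle

\begin{abstract}
This note concerns diffusions that switch among countably many modes at rates depending on the recent past. Suppose that the coefficients become linear and the rates become constant at infinity, that the mode is driven uniformly toward a finite set, and that regularity, ellipticity, and irreducibility conditions hold. Nguyen and Yin showed that if an explicit average of the linearized coefficients is negative, then the process is positive recurrent and converges in total variation to a unique invariant law. We give a short proof of their theorem. A bounded solution of a Poisson equation turns $\ln|x|$ into a Foster function for the process sampled at a fixed time step, and an elementary argument shows that its sublevel sets are small. The proof uses no coupling of the switching processes, no Laplace transform estimate, and no Feller property.
\end{abstract}

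\section{Introduction}

Models of queues, populations, and controlled systems often combine continuous motion with abrupt changes of regime. A switching diffusion $(X(t),\alpha(t))$ describes both: $X(t)$ solves a stochastic differential equation whose coefficients are selected by a jump process $\alpha(t)$, called the mode. To compute long-run averages for such a model, one needs an invariant law and convergence to it. Criteria that can be read from the coefficients are the most useful for this purpose.

For finitely many modes and rates without memory, such criteria were obtained in \cite{YZ07,ZY} by linearizing at infinity and averaging over a limiting Markov chain. The averaging rests on the Fredholm alternative, as it does in the stability theory of \cite{KZY}. Nguyen and Yin introduced systems with countably many modes and past-dependent rates in \cite{NY1}, and gave Lyapunov criteria for their ergodicity in \cite{NY2}; see also \cite[Chapter 11]{NYZ}. In \cite[Theorem 3.1]{NY} they extended the linearization criterion to these systems. In related work, Xi, Zhai, and Zhu \cite{XZZ} derive strong ergodicity for a class of past-dependent systems by coupling. For rates without memory, drift and minorization methods are developed in \cite{CH,TM,Cheng}.

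The only proof of \cite[Theorem 3.1]{NY} that we know of is the original one. It couples $\alpha(t)$ with the limiting chain, and uses a log-Laplace transform to pass from $\ln|X(t)|$ to a small power of $|X(t)|$. Two successive iterations then bound the mean entrance time of a bounded set. The conclusion is drawn from the arguments of \cite{NY2}, which depend on the Feller property established in \cite{NY1}.

We prove the same theorem more directly. One application of Dynkin's formula, to a bounded solution of the Poisson equation of the limiting chain, replaces the coupling. It shows that $\ln|x|$ already satisfies Foster's condition, so the Laplace transform is unnecessary. One summation of this condition replaces both iterations. Finally, we prove the required reachability and minorization by comparison with the diffusion in a frozen mode. These estimates are locally uniform in the initial state, so the Feller property is not needed. Besides well-posedness and standard facts about stochastic equations and countable chains, we quote two classical results: the ergodic theorem for Harris chains and the positivity of the transition density of a killed elliptic diffusion. Remark \ref{r:credit} records where the individual ideas come from.

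Section \ref{s:form} sets up the model. Section \ref{s:rec} lists the assumptions and three lemmas, and then proves the theorem. Section \ref{s:ex} gives an example, and Section \ref{s:fin} comments on the rate of convergence. The appendix states the two quoted results and proves the lemmas.

\section{Formulation}\label{s:form}

Fix $r>0$. Let $\C=C([-r,0],\R^n)$ with the supremum norm $\|\cdot\|$, and let $\N=\{1,2,\dots\}$. For a path $y$, the segment $y_t\in\C$ is given by $y_t(s)=y(t+s)$. Put
\[
\C_H=\{\phi\in\C:\|\phi\|\le H\},\qquad
\D_R=\{\phi\in\C:|\phi(s)|\ge R\text{ for all }s\in[-r,0]\}.
\]
Let $W$ be a $d$-dimensional Brownian motion, and let $\p$ be an independent Poisson random measure on $(0,\infty)\times[0,\infty)$ with Lebesgue intensity. The continuous component satisfies
\begin{equation}\label{e:sde}
dX(t)=b(X(t),\alpha(t))\,dt+\sigma(X(t),\alpha(t))\,dW(t).
\end{equation}
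The mode $\alpha(t)\in\N$ jumps from $i$ to $j\ne i$ at rate $q_{ij}(X_t)\ge0$. Precisely, it makes this jump at time $t$ when $\alpha(t-)=i$ and $\p$ has an atom $(t,u)$ with $u\in\Delta_{ij}(X_t)$, where
\[
\Delta_{ij}(\phi)=\Big[\sum_{k<j,\,k\ne i}q_{ik}(\phi),\ \sum_{k\le j,\,k\ne i}q_{ik}(\phi)\Big).
\]
Write $q_i(\phi)=\sum_{j\ne i}q_{ij}(\phi)$ and $A(x,i)=\sigma(x,i)\sigma^\top(x,i)$. For $g\in C^2(\R^n)$ and bounded $f:\N\to\R$, set
\[
\LL_ig(x)=\nabla g(x)b(x,i)+\tfrac12\trace\big(\nabla^2g(x)A(x,i)\big),\qquad
Q(\phi)f(i)=\sum_{j\ne i}q_{ij}(\phi)\big(f(j)-f(i)\big).
\]
Under the assumptions below, It\^o's formula shows that
\begin{equation}\label{e:mart}
f(\alpha(t))-\int_0^tQ(X_s)f(\alpha(s))\,ds\quad\text{is a local martingale.}
\end{equation}

The process of interest is $Z_t=(X_t,\alpha(t))$, with values in $\X=\C\times\N$. For an initial state $z=(\phi,i)$ we write $\PP_z$, $\E_z$, and $P_t(z,\cdot)=\PP_z\{Z_t\in\cdot\}$. For a Borel set $B\subset\X$, let $\tau_B=\inf\{t\ge0:Z_t\in B\}$.

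\section{Recurrence}\label{s:rec}

\begin{defn}\label{d:rec}
The process $Z$ is \emph{positive recurrent} if $\E_z\tau_B<\infty$ for every $z\in\X$ and every Borel set $B\subset\X$ with nonempty interior.
\end{defn}

Call a mode $i$ \emph{elliptic} if $A(\cdot,i)$ is uniformly positive definite on each compact set. The following four assumptions are those of \cite{NY}, and they are in force throughout.

\begin{asp}\label{a:reg}
For each $i$, the functions $b(\cdot,i)$ and $\sigma(\cdot,i)$ are locally Lipschitz. Each $q_{ij}$ is continuous, and $M_H:=\sup\{q_i(\phi):\phi\in\C_H,\ i\in\N\}<\infty$ for every $H>0$.
\end{asp}

\begin{asp}\label{a:irr}
At least one of the following holds.
\begin{enumerate}
\item[(i)] All modes are elliptic. Any mode leads to any other by finitely many steps $k\mapsto l$, each having $q_{kl}(\phi)>0$ for some $\phi$ that may depend on the step.
\item[(ii)] Some mode $i^*$ is elliptic. For each fixed $\phi$, any mode leads to any other by finitely many steps $k\mapsto l$ with $q_{kl}(\phi)>0$.
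\end{enumerate}
\end{asp}

\begin{asp}\label{a:lin}
There are $n\times n$ matrices $b(i),\sigma_1(i),\dots,\sigma_d(i)$, bounded uniformly in $i$, and an irreducible conservative generator $\hQ=(\widehat q_{ij})$ on $\N$, such that
\begin{gather}
\lim_{|x|\to\infty}\sup_i\frac{|b(x,i)-b(i)x|+|\sigma(x,i)-(\sigma_1(i)x,\dots,\sigma_d(i)x)|}{|x|}=0,\label{e:lin}\\
\lim_{R\to\infty}\ \sup_{\phi\in\D_R,\,i\in\N}\ \sum_{j\ne i}|q_{ij}(\phi)-\widehat q_{ij}|=0.\label{e:Qlim}
\end{gather}
\end{asp}

\begin{asp}\label{a:eta}
There are a set $F=\{1,\dots,k_0\}$ and a bounded function $\eta:\N\to[0,\infty)$, vanishing on $F$, such that $Q(\phi)\eta(i)\le-1$ for all $\phi\in\C$ and $i\notin F$.
\end{asp}

\begin{rem}
We have made three points in the wording of \cite{NY} precise. The set $\D_R$ is defined using $[-r,0]$, and Assumption \ref{a:eta} concerns $i>k_0$; both agree with the appendix of \cite{NY}. Target sets have nonempty interior, as in \cite[Theorem 3.3]{NY2}. Some such restriction is necessary, since a single point of $\X$ need never be hit. The global bound on the rates adopted in \cite[Section 2]{NY} is not needed here.
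\end{rem}

For a square matrix $J$, let $\Lambda_J=\max_{|v|=1}v^\top Jv$ and $\rho_J=\min_{|v|=1}|v^\top Jv|$. Define the bounded sequence
\[
c(i)=\Lambda_{b(i)}+\frac{\Lambda_{a(i)}}2-\sum_{k=1}^d\rho_{\sigma_k(i)}^2,
\qquad\text{where } a(i)=\sum_{k=1}^d\sigma_k^\top(i)\sigma_k(i).
\]
We use three lemmas, which are proved in Section \ref{s:proofs}.

\begin{lm}\label{l:U}
There are a constant $K$ and a smooth function $U$, with $0\le U(x)\le\ln^+|x|$ for all $x$ and $U(x)=\ln|x|$ for large $|x|$, such that
\[
|\LL_iU(x)|\le K,\quad|\nabla U(x)\sigma(x,i)|\le K\quad\text{for all }x,i,
\qquad\limsup_{|x|\to\infty}\,\sup_i\big(\LL_iU(x)-c(i)\big)\le0 .
\]
\end{lm}

Assumption \ref{a:reg}, together with a function $U\to\infty$ satisfying $\LL_iU\le K$, gives a unique global solution for each initial state, and $Z$ is a right-continuous strong Markov process \cite[Theorem 3.5 and Section 4]{NY1}. By It\^o's formula and Doob's inequality,
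\begin{equation}\label{e:max}
\E_z\sup_{0\le s\le t}\big|U(X(s))-U(X(0))\big|\le Kt+2K\sqrt t,\qquad z\in\X .
\end{equation}

\begin{lm}\label{l:poisson}
The time $\zeta=\inf\{t\ge0:\alpha(t)\in F\}$ satisfies $\E_z\zeta\le\|\eta\|_\infty$ for all $z$. The chain generated by $\hQ$ has a unique invariant probability $\nu$, and there is a bounded $h:\N\to\R$ with
\begin{equation}\label{e:poisson}
c(i)+\hQ h(i)=\sum_j\nu_jc(j),\qquad i\in\N .
\end{equation}
\end{lm}

\begin{lm}\label{l:small}
Let $R>0$ and $S_R=\{(\phi,i)\in\X:|\phi(0)|\le R\}$.
\begin{enumerate}
\item[\rm(a)] If $B\subset\X$ is closed and has nonempty interior, then $\inf_{z\in S_R}\PP_z\{\tau_B\le t\}>0$ for some $t$.
\item[\rm(b)] There is a nonzero measure $m$ such that, for every sufficiently large $t$, some $\delta_t>0$ satisfies $P_t(z,\cdot)\ge\delta_tm$ for all $z\in S_R$.
\end{enumerate}
\end{lm}

\begin{thm}[Nguyen and Yin \cite{NY}]\label{t:main}
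Suppose that Assumptions \ref{a:reg}--\ref{a:eta} hold and that $\sum_i\nu_ic(i)<0$. Then $(X_t,\alpha(t))$ is positive recurrent and has a unique invariant probability measure $\mu^*$. For every $z\in\X$,
\[
\lim_{t\to\infty}\|P_t(z,\cdot)-\mu^*\|_{TV}=0 .
\]
\end{thm}

\begin{rem}\label{r:credit}
For finitely many modes, \eqref{e:poisson} is the Fredholm alternative used in \cite{KZY,ZY}. That route is set aside in \cite{NY} because $\N$ is infinite. The same authors, however, use a bounded solution of \eqref{e:poisson} on $\N$ in \cite[Theorem 3.1]{NY3}, to prove stability of an equilibrium for rates without memory. We combine this device with the function $\ln|x|$, the long time step, and the initial wait of length $r$ from \cite{NY}. The local estimates behind Lemma \ref{l:small} are versions of \cite[Lemmas 3.1--3.3]{NY2}; a related localized bound for rates without memory is \cite[Lemma 3.1]{Cheng}. Step 2 below is the usual passage from a sampled chain to continuous time, also made in \cite{NY2}. Step 3 adapts the summation behind \cite[Theorem 11.3.11]{MT}.
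\end{rem}

\begin{proof}[Proof of Theorem \ref{t:main}]
Write $\sum_i\nu_ic(i)=-2\lambda$, and set
\[
V(\phi,i)=U(\phi(0)),\qquad T=r+\frac{Kr+2\|h\|_\infty+2}{\lambda}.
\]

\emph{Step 1: Foster's condition.} We claim that, for some $R$ and with $\beta=KT+1$,
\begin{equation}\label{e:foster}
P_TV\le V-1+\beta\1_{S_R}.
\end{equation}
By Lemma \ref{l:U}, \eqref{e:Qlim}, and \eqref{e:poisson}, there is an $R_1$ such that, on $\D_{R_1}\times\N$, the function $Q(\phi)h(i)$ is bounded and
\[
\LL_iU(\phi(0))+Q(\phi)h(i)\le-\lambda .
\]
Let $\tau=r\vee\big(T\wedge\inf\{t\ge0:|X(t)|\le R_1\}\big)$. Then $X_t\in\D_{R_1}$ for $r\le t<\tau$. The increments on $[r,\tau]$ of the local martingale \eqref{e:mart} with $f=h$ are therefore bounded, and have mean zero. Hence
\[
\E_z\int_r^\tau\LL_{\alpha(t)}U(X(t))\,dt\le2\|h\|_\infty-\lambda\E_z(\tau-r).
\]
On $[0,r]$ and $[\tau,T]$ we bound the integrand by $K$. It\^o's formula and the choice of $T$ give
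\begin{align*}
P_TV(z)-V(z)&\le Kr+2\|h\|_\infty-\lambda(T-r)+(K+\lambda)\E_z(T-\tau)\\
&\le-2+(K+\lambda)T\,\PP_z\Big\{\min_{0\le t\le T}|X(t)|\le R_1\Big\}.
\end{align*}
By \eqref{e:max} and Markov's inequality, the last probability tends to $0$ as $|\phi(0)|\to\infty$, uniformly in the rest of $z=(\phi,i)$. Thus $P_TV-V\le-1$ outside some $S_R$. Since $P_TV-V\le KT$ everywhere, \eqref{e:foster} follows.

\emph{Step 2: Convergence.} By \eqref{e:foster} and Lemma \ref{l:small}(b), Theorem \ref{t:harris} applies to $P_T$. It gives a $P_T$-invariant probability $\mu^*$ with $P_{kT}(z,\cdot)\to\mu^*$ in total variation for every $z$. In particular, $P_T$ has no other invariant probability. Since $\mu^*P_s$ is $P_T$-invariant, $\mu^*P_s=\mu^*$ for all $s$. So $\mu^*$ is the unique invariant probability of $Z$. The distance $\|P_t(z,\cdot)-\mu^*\|_{TV}$ is nonincreasing in $t$, and hence tends to $0$.

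\emph{Step 3: Positive recurrence.} It suffices to treat a closed set $B$ with nonempty interior. By Lemma \ref{l:small}(a), there are $\delta>0$ and an integer $l$ with $\PP_w\{\tau_B\le lT\}\ge\delta$ for all $w\in S_R$. Put $v_k=\E_z[V(Z_{kT});\,\tau_B>kT]\ge0$. By \eqref{e:foster} and the Markov property at time $kT$,
\begin{align*}
v_{k+1}-v_k+\PP_z\{\tau_B>kT\}&\le\beta\,\PP_z\{\tau_B>kT,\ Z_{kT}\in S_R\}\\
&\le\frac\beta\delta\,\PP_z\{kT<\tau_B\le(k+l)T\}.
\end{align*}
Each outcome belongs to at most $l$ of the events in the last line. Summing over $k\ge0$, we obtain
\begin{equation}\label{e:hit}
\E_z\tau_B\le T\sum_{k\ge0}\PP_z\{\tau_B>kT\}\le T\Big(\ln^+|\phi(0)|+\frac{\beta l}\delta\Big).
\end{equation}
This is finite, as required.
\end{proof}

\section{An Example}\label{s:ex}

The function $h$ can sometimes be written down. As in the last example of \cite{NY}, let $\widehat q_{i,i+1}=1$ for $i\ge1$ and $\widehat q_{i1}=1$ for $i\ge2$, with no other jumps, so that $\nu_i=2^{-i}$. For bounded real sequences $b(i)$ and $\sigma_1(i)$, consider the scalar system
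\begin{gather*}
dX(t)=b(\alpha(t))X(t)\,dt+\sigma_1(\alpha(t))X(t)\,dW_1(t)+dW_2(t),\\
Q(\phi)=\big[1+\|\phi\|\,(1-|\phi(-r)|)^+\big]\hQ .
\end{gather*}
The rates are unbounded, but they agree with $\hQ$ on $\D_1$. All four assumptions hold, with $F=\{1\}$ and $\eta=\1_{\{i\ge2\}}$. Here $c(i)=b(i)-\sigma_1^2(i)/2$ and $\hQ h(i)=h(1)+h(i+1)-2h(i)$, so \eqref{e:poisson} is solved by
\[
h(i)=\sum_{k\ge0}2^{-k-1}c(i+k).
\]
Theorem \ref{t:main} applies when $\sum_i2^{-i}c(i)<0$.

\section{Final Remarks}\label{s:fin}

Both conclusions of Theorem \ref{t:main} came from \eqref{e:foster} and Lemma \ref{l:small}. Under the same hypotheses, \eqref{e:hit} shows that mean entrance times grow at most logarithmically in $|\phi(0)|$.

Exponentiation, as in \cite{NY}, becomes useful if one wants a rate of convergence. By Lemma \ref{l:U}, the increment $\xi=V(Z_T)-V(z)$ satisfies $\E_ze^{|\xi|}\le C$ uniformly in $z$. For $0<\theta\le1$ we have $e^{\theta\xi}\le1+\theta\xi+\theta^2e^{|\xi|}$. For small $\theta$, \eqref{e:foster} therefore gives
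\[
P_Te^{\theta V}\le(1-\theta/2)e^{\theta V}+C'\1_{S_R}.
\]
For an irreducible aperiodic chain, such a drift toward a small set implies geometric convergence in total variation, with a prefactor proportional to $e^{\theta V(z)}$ \cite[Theorems 15.0.1 and 16.1.2]{MT}. Hence the convergence in Theorem \ref{t:main} is exponentially fast.

\appendix
\section{Appendix}

\subsection{Preliminary Results}

The first quoted result combines \cite[Theorems 11.3.4 and 13.3.3]{MT}.

\begin{thm}\label{t:harris}
Let $P$ be a Markov kernel on a Polish space and $S$ a Borel set. Let $V\ge0$ be a finite measurable function, bounded on $S$, with $PV\le V-1+\beta\1_S$ for a constant $\beta$. Suppose that there is a nonzero measure $m$ such that, for every sufficiently large $k$, $P^k(z,\cdot)\ge\delta_km$ for all $z\in S$, with $\delta_k>0$. Then $P$ has an invariant probability $\mu$, and $\|P^k(z,\cdot)-\mu\|_{TV}\to0$ for every $z$.
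\end{thm}

In the language of \cite{MT}, the drift inequality makes $S$ accessible from every point. The lower bounds then say that the chain is $m$-irreducible and aperiodic and that $S$ is small.

The second result concerns an ordinary diffusion. Let $Y^{x,i}$ solve \eqref{e:sde} with the mode frozen at $i$ and $Y^{x,i}(0)=x$. Its coefficients are locally Lipschitz and, by \eqref{e:lin}, grow at most linearly.

\begin{thm}\label{t:kernel}
Let $i$ be elliptic and let $O\subset\R^n$ be an open ball. The diffusion $Y^{x,i}$ killed on leaving $O$ has a transition density $p_O(t,x,y)$ that is continuous and strictly positive on $(0,\infty)\times O\times O$.
\end{thm}

This density is the Dirichlet Green function of $\partial_t-\LL_i$ in $O$; see \cite[Chapter 3, Section 7]{Fr}.

\subsection{Proofs of Lemmas}\label{s:proofs}

\begin{proof}[Proof of Lemma \ref{l:U}]
By \eqref{e:lin}, there are $C$ and $R_0\ge1$ with $|b(x,i)|+|\sigma(x,i)|\le C|x|$ for $|x|\ge R_0$ and all $i$. Take $U(x)=\chi(x)\ln|x|$, where $\chi:\R^n\to[0,1]$ is smooth, equals $0$ for $|x|\le R_0$, and equals $1$ for $|x|\ge2R_0$. The gradient and Hessian of $U$ vanish for $|x|\le R_0$, and are $O(|x|^{-1})$ and $O(|x|^{-2})$ respectively. This gives $K$. With $v=x/|x|$, as $|x|\to\infty$ we have, uniformly in $i$,
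\[
\LL_iU(x)=v^\top b(i)v+\tfrac12v^\top a(i)v-\sum_{k=1}^d\big(v^\top\sigma_k(i)v\big)^2+o(1)\le c(i)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:poisson}]
By \eqref{e:mart} and Assumption \ref{a:eta}, $\eta(\alpha(t\wedge\zeta))+t\wedge\zeta$ is a nonnegative local supermartingale. Thus $\E_z\zeta\le\|\eta\|_\infty$.

Taking constant $\phi$ in \eqref{e:Qlim}, we see that $\hQ$ has bounded rates and that $\hQ\eta\le-1$ off $F$. So the same bound on the entrance time holds for the chain with semigroup $e^{t\hQ}=(\widehat p_{ij}(t))$. With $t_0=2\|\eta\|_\infty+1$, Markov's inequality and irreducibility give
\[
\inf_i\widehat p_{i1}(t_0)\ge\tfrac12\min\{\widehat p_{j1}(s):j\in F,\ 1\le s\le t_0\}>0 .
\]
This is Doeblin's condition. Hence there is a unique invariant probability $\nu$, and $e^{t\hQ}c$ tends to $\nu(c)=\sum_j\nu_jc(j)$ exponentially fast in the supremum norm. The function
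\[
h=\int_0^\infty\big(e^{t\hQ}c-\nu(c)\big)\,dt
\]
is therefore bounded. Since $\hQ$ is a bounded operator, $\hQ h=\int_0^\infty\frac d{dt}e^{t\hQ}c\,dt=\nu(c)-c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:small}]
For closed sets $B',B\subset\X$, write $B'\rightsquigarrow B$ if $\inf_{z\in B'}\PP_z\{\tau_B\le t\}>0$ for some $t$. For points, write $z\to w$ if, for each closed neighborhood $B$ of $w$, some closed neighborhood $B'$ of $z$ satisfies $B'\rightsquigarrow B$. Both relations are transitive by the strong Markov property.

While $X_t\in\C_H$, only atoms of $\p$ in the strip $(0,\infty)\times[0,M_H]$ can change the mode. Since $\p$ is independent of $W$, for $\phi\in\C_H$, $x=\phi(0)$, $t\ge r$, and Borel $G\subset\C$ we have
\begin{equation}\label{e:freeze}
P_t\big((\phi,i),G\times\{i\}\big)\ge e^{-M_Ht}\,\PP\Big\{Y^{x,i}_t\in G,\ \sup_{0\le s\le t}|Y^{x,i}(s)|\le H\Big\}.
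\end{equation}

\emph{Step 1: If $i$ is elliptic, then $(\phi,i)\to(\psi,i)$ for all $\phi,\psi$.} Define a measure on $\C$ by $m_i(G)=\int_{\R^n}\PP\{Y_r^{y,i}\in G\}\,dy$, and let $O=\{|y|<H+1\}$. Apply \eqref{e:freeze} with $H+1$ in place of $H$, and condition at time $t-r$. For $\phi\in\C_H$, $G\subset\C_H$, and $t>r$, this gives
\begin{equation}\label{e:minor}
P_t\big((\phi,i),G\times\{i\}\big)\ge\gamma_{i,H}(t)\,m_i(G),\qquad
\gamma_{i,H}(t)=e^{-M_{H+1}t}\min_{|x|,|y|\le H}p_O(t-r,x,y).
\end{equation}
By Theorem \ref{t:kernel}, $\gamma_{i,H}$ is positive and continuous on $(r,\infty)$.

As $H$ is arbitrary, it remains to see that $m_i$ charges every ball about $\psi$. Put $f(s)=\psi(s-r)$, and split $[0,r]$ into intervals $[s_k,s_{k+1}]$ on which $f$ oscillates by less than $\eps$. Suppose the diffusion is within $\eps$ of $f(s_k)$ at time $s_k$. By Theorem \ref{t:kernel}, with positive probability it stays within $2\eps$ of $f(s_k)$ until $s_{k+1}$ and ends within $\eps$ of $f(s_{k+1})$. Hence $\PP\{\|Y_r^{y,i}-\psi\|\le3\eps\}>0$ whenever $|y-f(0)|<\eps$, as needed.

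\emph{Step 2: If $q_{ij}(\phi)>0$, then $(\phi,i)\to(\phi,j)$.} The endpoints of $\Delta_{ij}(\cdot)$ are continuous. So for small $\eps$, one interval $I$ of positive length lies in $\Delta_{ij}(\psi)$ whenever $\|\psi-\phi\|\le3\eps$. Let $H=\|\phi\|+3\eps$. Choose $t\in(0,r)$ so small that $\phi$ oscillates by at most $\eps$ on intervals of length $t$, and that the event
\[
\Omega_x=\Big\{\sup_{0\le s\le t}|Y^{x,i}(s)-x|\le\eps\Big\}
\]
has probability at least $1/2$ for all $|x|\le H$.

Start from $(\psi,i)$ with $\|\psi-\phi\|\le\eps$. On $\Omega_{\psi(0)}$, the segment stays within $3\eps$ of $\phi$ up to time $t$ or the first jump, whichever comes first. Independently, with probability $(1-e^{-M_Ht})|I|/M_H$, the first atom in the strip lies in $(0,t]\times I$. When both events occur, the mode jumps to $j$ by time $t$ with the segment within $3\eps$ of $\phi$. The resulting lower bound does not depend on $\psi$, which proves the claim.

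\emph{Step 3: Proof of {\rm(a)}.} Steps 1 and 2 give $z\to w$ for all $z,w\in\X$. Under Assumption \ref{a:irr}(i), move the segment to a point where the next required rate is positive, jump, and repeat; then move the segment to its target. Under Assumption \ref{a:irr}(ii), use
\[
(\phi,i)\to(\phi,i^*)\to(\psi,i^*)\to(\psi,j).
\]
Taking $w$ in the interior of $B$ and passing to a finite subcover, we get $B'\rightsquigarrow B$ for every compact $B'$. It is thus enough to find $H$ and a compact $\Gamma\subset\C$ with
\[
S_R\rightsquigarrow\C_H\times F\rightsquigarrow\Gamma\times F .
\]

For the first relation, let $t=r+4\|\eta\|_\infty$. By Lemma \ref{l:poisson} and the Markov property at time $r$, the mode visits $F$ during $[r,t]$ with probability at least $3/4$. By \eqref{e:max}, there is an $H$ with $\PP_z\{\sup_{0\le s\le t}|X(s)|\le H\}\ge3/4$ for all $z\in S_R$. When both events occur, $Z$ visits $\C_H\times F$ by time $t$.

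For the second, linear growth gives $\E|Y^{x,i}(s)-Y^{x,i}(s')|^4\le C|s-s'|^2$ for $s,s'\in[0,r]$, $|x|\le H$, and $i\in F$. By Kolmogorov's tightness criterion, some compact $\Gamma$ satisfies $\PP\{Y_r^{x,i}\in\Gamma\}\ge1/2$ for all these $x,i$. Now apply \eqref{e:freeze} with $t=r$ and with $H$ replaced by an $H'\ge H$ such that $\Gamma\subset\C_{H'}$.

\emph{Step 4: Proof of {\rm(b)}.} Fix an elliptic mode $i$ and let $B=\C_1\times\{i\}$. Let $m$ be the restriction of $m_i$ to $\C_1$, regarded as a measure on $B$. It is nonzero by Step 1. By (a), there are $t_1$ and $\delta>0$ with $\PP_z\{\tau_B\le t_1\}\ge\delta$ on $S_R$. For $z\in S_R$ and $t>t_1+r$, the strong Markov property and \eqref{e:minor} yield
\[
P_t(z,\cdot)\ge\E_z\big[P_{t-\tau_B}(Z_{\tau_B},\cdot);\,\tau_B\le t_1\big]
\ge\delta\Big(\min_{t-t_1\le s\le t}\gamma_{i,1}(s)\Big)m .\qedhere
\]
\end{proof}

\end{document}
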